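\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\reset}{\mathsf{reset}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Synchronizing Objectives for Markov Decision Processes:\\
Short Proofs and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2011, Doyen, Massart and Shirmohammadi stated that strong and weak
synchronization in finite Markov decision processes are decidable, for
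perfect-information and for blind strategies, and they characterized each
case by a cycle in a subset construction. This statement is partly false, so
it cannot be proved at full strength.

We give short, self-contained proofs of the parts that hold. With perfect
information, both objectives are decidable, and both proofs rest on one
elementary reachability lemma. The cycle characterization of strong
synchronization holds for perfect-information strategies and for \emph{pure}
blind strategies. We refute the remaining claims. In particular, when blind
strategies may randomize, as in the original definition, both objectives are
undecidable. This was known for weak synchronization and appears to be new
for strong synchronization.
\end{abstract}

\section{Introduction}

In a \emph{Markov decision process} (MDP), a controller picks actions and
chance picks the successor states. Once a strategy is fixed, the process
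generates a sequence $X_0,X_1,\dots$ of probability distributions over its
states. The strategy is \emph{strongly synchronizing} if the largest entry of
$X_n$ tends to~$1$, and \emph{weakly synchronizing} if it does so along a
subsequence.

These objectives were introduced by Doyen, Massart and
Shirmohammadi~\cite{DMS11}. Their main theorem \cite[Theorem~5]{DMS11} asserts
that the existence of a synchronizing strategy is decidable for both
objectives, whether the controller sees the state or is blind. It is derived
from four characterizations by cycles in subset constructions
\cite[Theorems~1--4]{DMS11}. In this paper, we prove the true parts of these
five statements and disprove the others, as summarized below. Strategies may
be randomized unless they are called pure.

\begin{center}
\begin{tabular}{llll}
strategies & objective & cycle characterization & decision problem\\ \hline
perfect information & strong & true (Corollary~\ref{cor:cycle}) &
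  decidable (Theorem~\ref{thm:strong})\\
perfect information & weak & false (Example~\ref{ex:weak}) &
  decidable (Theorem~\ref{thm:weak})\\
pure blind & strong & true (Corollary~\ref{cor:blind}) &
  decidable (Corollary~\ref{cor:blind})\\
blind & strong & false (Example~\ref{ex:random}) &
  undecidable (Theorem~\ref{thm:undec})\\
blind, or pure blind & weak & false (Example~\ref{ex:weak}) &
  undecidable (Theorem~\ref{thm:undec})
\end{tabular}
\end{center}

Most of this table is known from later work of the same authors. Their
erratum~\cite{Erratum} proves undecidability in the blind weak case. For blind
strong synchronization they state PSPACE-completeness~\cite{Words,DMS19}; our
Theorem~\ref{thm:undec} shows that this must be read as a statement about pure
strategies. With perfect information, they show that strong synchronization is
PTIME-complete, and that weak synchronization is PSPACE-complete and may
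require infinite memory~\cite{Robust,DMS19}. Doyen~\cite{Games} treats
stochastic games with perfect information, by a more involved argument.

The simplest earlier proofs that we know for perfect information are those
of~\cite{Robust,DMS19}. There the weak case, which is the harder one, is solved
in layers. One guesses a set $U$ of states and solves two auxiliary problems:
sure eventual synchronization in $U$, and limit-sure eventual synchronization
with a constraint on the support \cite[Lemma~4]{Robust}. The second problem is
solved in~\cite{Limit} by following two sequences of predecessor sets and
reducing, in further steps, to reachability in a product with a counter.

We borrow the predecessor sets and the counter from these papers, and our
criterion for the strong case is essentially theirs. The simplification is
that the set $U$, the two auxiliary problems and their reductions all
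disappear. We observe that a synchronizing strategy never leaves a certain
almost-sure reachability region (Lemma~\ref{lem:reach}). In particular, the
state where the mass concentrates lies in that region, and this is all that is
needed to concentrate the mass again. Each direction of each objective then
takes one paragraph. We do not reprove the hardness results, the PSPACE bounds
or the results on general target sets in~\cite{DMS19}; our test for the weak
case takes exponential time.

Our positive results use no outside theorem. The undecidability proof uses
one, due to Gimbert and Oualhadj~\cite{GO10}.

\section{Definitions}

\paragraph{Markov decision processes.}
We follow the notation of~\cite{DMS11}. An MDP
$M=\langle L,\mu_0,\Sigma,\delta\rangle$ has finite nonempty sets $L$ of
states and $\Sigma$ of actions, an initial distribution $\mu_0$ on $L$, and a
distribution $\delta(\ell,\sigma)$ on $L$ for each state $\ell$ and action
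$\sigma$. In decision problems, all probabilities are rational. Let $\nu$ be
the least positive transition probability, let $L_I=\Supp(\mu_0)$, and put
\[
\Post_\sigma(\ell)=\Supp(\delta(\ell,\sigma)),\qquad
\Pre(T)=\{\ell \mid \Post_\sigma(\ell)\subseteq T
          \text{ for some }\sigma\in\Sigma\}.
\]
A \emph{history} is a sequence $\ell_0\sigma_0\ell_1\cdots\sigma_{n-1}\ell_n$,
with $n\ge 0$, in which $\ell_{i+1}\in\Post_{\sigma_i}(\ell_i)$ for all $i<n$.
It is \emph{$U$-safe} if $\Post_{\sigma_i}(\ell_i)\subseteq U$ for all $i<n$.

\paragraph{Strategies and outcome.}
A (perfect-information) \emph{strategy} maps histories to distributions on
$\Sigma$. It is \emph{pure} if each of these distributions is concentrated on
one action, \emph{memoryless} if it depends only on the last state, and
\emph{blind} if it depends only on the length of the history. Given a strategy,
$X_n$ denotes the distribution of the state at step $n$, so $X_0=\mu_0$.
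From a state outside $\Pre(T)$, every action misses $T$ with probability at
least $\nu$. Hence, under every strategy,
\begin{equation}\label{eq:leak}
1-X_{n+1}(T)\ \ge\ \nu\,\bigl(1-X_n(\Pre(T))\bigr).
\end{equation}

\paragraph{Synchronizing objectives.}
Let $\norm{X}=\max_\ell X(\ell)$. A strategy is \emph{strongly synchronizing}
if $\lim_n\norm{X_n}=1$, and \emph{weakly synchronizing} if
$\limsup_n\norm{X_n}=1$.

\paragraph{Counters.}
For $d\ge1$, the MDP $M_d$ has states $L\times\Z_d$. It acts as $M$ on the
first component and adds $1$ to the second, the \emph{counter}, at every step.
If the counter starts at $c$, then its value at step $n$ is $c+n$. So, once $c$
is fixed, $M$ and $M_d$ have the same strategies and the same outcomes.

\paragraph{Subset constructions.}
Let $\hat\Sigma$ be the set of maps $L\to\Sigma$, and identify $\Sigma$ with
the constant maps. Let $\Gamma$ be $\hat\Sigma$ or $\Sigma$. We view a word
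$w_0w_1\cdots\in\Gamma^\omega$ as the pure strategy that plays $w_n(\ell)$ in
state $\ell$ at step $n$. Thus $\Sigma^\omega$ is the set of pure blind
strategies. For $s\subseteq L$ and $\gamma\in\Gamma$, put
$s\cdot\gamma=\bigcup_{\ell\in s}\Post_{\gamma(\ell)}(\ell)$. Extend this to
finite words, and write $\ell\cdot v$ for $\{\ell\}\cdot v$. This defines the
perfect-information ($\Gamma=\hat\Sigma$) and blind ($\Gamma=\Sigma$) subset
constructions of~\cite{DMS11}.

\begin{definition}[Cycles \cite{DMS11}]
An \emph{accessible cycle} over $\Gamma$ is a pair $(s,v)$, where
$s=L_I\cdot u$ for some $u\in\Gamma^*$, and $v=v_0\cdots v_{d-1}$ is a
nonempty word over $\Gamma$ with $s\cdot v=s$. A \emph{recurrent cyclic set}
of this cycle is a sequence $g_0,\dots,g_d$ with
$\emptyset\ne g_0=g_d\subseteq s$ and $g_{i+1}=g_i\cdot v_i$ for all $i<d$.
These sequences are ordered by termwise inclusion. We call the cycle
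\emph{strong} (resp.\ \emph{weak}) if it has exactly one minimal recurrent
cyclic set, and every term (resp.\ some term) of that set is a singleton.
\end{definition}

Theorems~1 and~2 of~\cite{DMS11} assert that a strongly (resp.\ weakly)
synchronizing strategy exists if and only if there is a strong (resp.\ weak)
cycle over $\hat\Sigma$. Theorems~3 and~4 of~\cite{DMS11} assert the same for
blind strategies and cycles over $\Sigma$.

\section{Synchronizing Objectives for Perfect-Information Strategies}

We begin with a variant of the infinite-memory example
of~\cite{Robust,DMS19}. It shows that the weak objective needs a criterion
other than weak cycles.

\begin{example}\label{ex:weak}
Let $L=\{p,x,y\}$ and $\Sigma=\{a,b\}$, with initial state $p$. From $p$, both
actions lead to the uniform distribution on $L$. From $x$ and $y$, action $a$
leads to the uniform distribution on $\{x,y\}$, and action $b$ leads to $p$.
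The pure blind strategy $ab\,a^2b\,a^3b\cdots$ is weakly synchronizing: the
probability of $p$ is at most $3^{-k}$ after the factor $a^k$, hence at least
$1-3^{-k}$ after the next $b$.

However, there is no weak cycle over either alphabet. Each set
$\Post_\sigma(\ell)$ is $\{p\}$, $\{x,y\}$ or $L$, so a singleton term of a
recurrent cyclic set must be $\{p\}$. All later terms then equal $L$, and the
sequence cannot be cyclic. So Theorems~2 and~4 of~\cite{DMS11} are false.
\end{example}

Both objectives are solved by one lemma. In any MDP, say that a set $U$ of
states \emph{leads to} a set $B$ if from every state of $U$ some $U$-safe
history ends in $B$. The set $B$ leads to itself, and a union of sets leading
to $B$ leads to $B$. So there is a largest such set, $W(B)\supseteq B$. To
compute it in polynomial time, start with $U$ equal to the set of all states,
and repeatedly delete the states that have no $U$-safe history to $B$. This is
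the classical almost-sure reachability region (see, e.g.,~\cite{AHK07}). We
prove the two facts about it that we need.

\begin{lemma}\label{lem:reach}
In any MDP, let $B\subseteq\Pre(B)$ and $W=W(B)$.
\begin{enumerate}
\item[(a)] There is a pure memoryless strategy $f$ that never leaves $W$, and
under which the probability of $B$ tends to $1$ from every distribution
supported in $W$.
\item[(b)] If a strategy satisfies $\limsup_n X_n(B)=1$, then
$\Supp(X_n)\subseteq W$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $B$, play an action whose successors are all in $B$. In $W\setminus B$,
play the first action of a shortest $W$-safe history to $B$. Neither $W$ nor
$B$ is ever left, and from every state of $W$ the set $B$ is reached within
$|W|$ steps with probability at least $\nu^{|W|}$. So the mass outside $B$
decreases geometrically.

(b) We show that $U=\bigcup_n\Supp(X_n)$ leads to $B$. Let $X_m(x)>0$, and
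choose $n\ge m$ with $X_n(B)>1-X_m(x)$. Then some history of positive
probability is in $x$ at step $m$ and ends in $B$ at step $n$. Every successor
of each of its actions is also reached with positive probability, so this
history is $U$-safe.
\end{proof}

A \emph{deterministic cycle} is a family $(p_i)_{i\in\Z_d}$ of distinct states
with $p_i\in\Pre(\{p_{i+1}\})$ for all $i$. In $M_d$, the set
$B=\{(p_i,i)\mid i\in\Z_d\}$ then satisfies $B\subseteq\Pre(B)$.

\begin{theorem}\label{thm:strong}
An MDP $M$ has a \textbf{strongly synchronizing} perfect-information strategy
if and only if $L_I\times\{c\}\subseteq W(B)$ for some deterministic cycle and
some $c\in\Z_d$. In that case, a periodic word over $\hat\Sigma$ is strongly
synchronizing.
\end{theorem}

\begin{proof}
\emph{Sufficient condition.} Start the counter at $c$ and play the strategy
$f$ of Lemma~\ref{lem:reach}(a). In $M$, this is the periodic word
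$w_n=f(\cdot,c+n)$. Only one state of $B$ has counter $c+n$, so
$X_n(p_{c+n})\to1$.

\emph{Necessary condition.} Choose states $q_n$ with $X_n(q_n)\to1$.
By~\eqref{eq:leak}, $X_n(\Pre(\{q_{n+1}\}))\to1$, so
$q_n\in\Pre(\{q_{n+1}\})$ for all large $n$. Some state $q$ occurs infinitely
often among the $q_n$, and therefore lies on a deterministic cycle. Take any
such cycle, with $p_0=q$. For some $c\in\Z_d$, infinitely many $n$ satisfy both
$q_n=q$ and $c+n\equiv0 \pmod d$. Start the counter at $c$. Along these steps
the probability of $(q,0)\in B$ tends to $1$, so Lemma~\ref{lem:reach}(b) gives
$L_I\times\{c\}\subseteq W(B)$.
\end{proof}

By the proof, it suffices to try one deterministic cycle through each state
that lies on one. As $d\le|L|$, the criterion can be checked in polynomial
time.

For the weak objective, fix a state $q$ and let $A_k=\Pre^k(\{q\})$. This
sequence is ultimately periodic, so there is a least $d\ge1$ with
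$A_d=A_{2d}$, and $d\le2^{|L|}$. In $M_d$, define
\[
B_q=\{(\ell,i)\mid 0\le i<d,\ \ell\in A_{2d-i}\}.
\]
The states of $B_q$ with counter $0$ form $A_d\times\{0\}$. Moreover
$B_q\subseteq\Pre(B_q)$, since from $A_{2d-i}$ some action surely leads to
$A_{2d-i-1}$, which is $A_d$ when $i=d-1$.

\begin{theorem}\label{thm:weak}
An MDP $M$ has a \textbf{weakly synchronizing} perfect-information strategy if
and only if, for some state $q$ and some $c\in\Z_d$,
\[
L_I\times\{c\}\subseteq W(B_q)\qquad\text{and}\qquad (q,0)\in W(B_q).
\]
In that case, a pure strategy is weakly synchronizing.
\end{theorem}

\begin{proof}
\emph{Sufficient condition.} Let $W=W(B_q)$, take $f$ from
Lemma~\ref{lem:reach}(a), and start the counter at $c$. We play in phases
$k=1,2,\dots$, each beginning at a fixed step with all the mass in $W$. In
phase $k$, play $f$ until a step $n$ at which the counter is $0$ and $B_q$ has
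probability at least $1-1/k$. This step depends on the distributions only, not
on the history. For the next $d$ steps, steer the histories that were in $A_d$
at step $n$ through $A_{d-1},\dots,A_0=\{q\}$, and keep playing $f$ on all
other histories. The former end in $(q,0)\in W$, and the latter stay in $W$.
Thus $X_{n+d}(q)\ge1-1/k$, and the next phase can begin.

\emph{Necessary condition.} Since $L$ is finite, $\limsup_nX_n(q)=1$ for some
state $q$. Take the corresponding $d$. For some $c\in\Z_d$, we have
$X_n(q)\to1$ along an infinite set $I$ of steps $n\ge d$ with
$c+n\equiv0\pmod d$. Applying~\eqref{eq:leak} $d$ times gives
\[
1-X_n(q)\ \ge\ \nu^d\bigl(1-X_{n-d}(A_d)\bigr),
\]
so $X_{n-d}(A_d)\to1$ along $I$. Start the counter at $c$. It is $0$ at the
steps $n-d$ with $n\in I$, so the probability of $B_q$ has limit superior $1$.
By Lemma~\ref{lem:reach}(b), all supports lie in $W(B_q)$. The support at step
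$0$ is $L_I\times\{c\}$, and the support at every large step $n\in I$ contains
$(q,0)$.
\end{proof}

This criterion can be checked in exponential time, which completes the proof
of decidability for perfect information. We now recover the characterization
by strong cycles. The argument is the same for both alphabets.

\begin{theorem}\label{thm:words}
For an MDP $M$ and $\Gamma\in\{\hat\Sigma,\Sigma\}$, the following are
equivalent.
\begin{enumerate}
\item[(i)] Some word in $\Gamma^\omega$ is strongly synchronizing.
\item[(ii)] There are an accessible cycle $(s,v)$ over $\Gamma$ and a state
$q\in s$ such that $q\cdot v'$ is a singleton for every prefix $v'$ of $v$
(including $v$), and $q\in\ell\cdot v$ for every $\ell\in s$.
\item[(iii)] There is a strong cycle over $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $X_n(q_n)\to1$ under the word $w$. If
$q_n\cdot w_n\ne\{q_{n+1}\}$, then $1-X_{n+1}(q_{n+1})\ge\nu X_n(q_n)$. So
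$q_n\cdot w_n=\{q_{n+1}\}$ for all $n$ beyond some $n_0$. Some pair $(s,q)$
equals $(\Supp(X_n),q_n)$ at infinitely many steps. Choose one such step
$m>n_0$, and then another, $n>m$, with $1-X_n(q)<\min_{\ell\in s}X_m(\ell)$.
Let $v=w_m\cdots w_{n-1}$. Then $(s,v)$ is an accessible cycle, and the sets
$q\cdot v'$ are the singletons $\{q_m\},\dots,\{q_n\}$. If
$q\notin\ell\cdot v$ for some $\ell\in s$, then $1-X_n(q)\ge X_m(\ell)$,
contrary to the choice of $n$.

(ii)$\Rightarrow$(iii). We have $q\cdot v=\{q\}$, so the singletons
$q\cdot v'$ form a recurrent cyclic set. Every recurrent cyclic set satisfies
$q\in g_0\cdot v=g_0$, and therefore contains this one termwise.

(iii)$\Rightarrow$(i). Let $(s,v)$ be a strong cycle with $s=L_I\cdot u$,
whose minimal recurrent cyclic set starts with $\{q\}$. For $\ell\in s$, let
$R=\bigcup_{k\ge0}\ell\cdot v^k$. Since $R\cdot v\subseteq R$, the sets
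$R\cdot v^k$ decrease to a nonempty set $g_0$ with $g_0\cdot v=g_0$. This set
starts a recurrent cyclic set, which contains the unique minimal one, so
$q\in R$. Hence, in the Markov chain on $s$ that reads $v$ at each step, $q$ is
absorbing and reachable from every state. By Lemma~\ref{lem:reach}(a) applied
to this chain, the probability of $q$ after $uv^k$ tends to $1$. Within each
copy of $v$ this mass moves along singletons, so $uv^\omega$ is strongly
synchronizing.
\end{proof}

Theorems~\ref{thm:strong} and~\ref{thm:words} together give Theorem~1
of~\cite{DMS11} in full.

\begin{corollary}\label{cor:cycle}
An MDP has a strongly synchronizing perfect-information strategy, possibly
randomized, if and only if it has a strong cycle over $\hat\Sigma$.
\end{corollary}

A weak cycle can be rotated so that its minimal recurrent cyclic set starts
with a singleton. The proof of (iii)$\Rightarrow$(i), without its last
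sentence, then yields a weakly synchronizing word. So only the necessary
conditions fail in Theorems~2 and~4 of~\cite{DMS11}.

\section{Synchronizing Objectives for Blind Strategies}

For pure blind strategies, the strong objective is already solved.

\begin{corollary}\label{cor:blind}
An MDP has a strongly synchronizing \textbf{pure} blind strategy if and only
if it has a strong cycle over $\Sigma$. This condition is decidable.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:words} with $\Gamma=\Sigma$. To decide (ii), try every
set $s$ accessible from $L_I$ and every $q\in s$. The tuple
$(\ell\cdot v)_{\ell\in L}$ takes finitely many values, and its value for
$v\sigma$ is determined by $\sigma$ and its value for $v$. This defines a
finite graph of tuples. Condition (ii) asks for a nonempty path in this graph
that starts at $(\{\ell\})_{\ell\in L}$, keeps the $q$-component a singleton,
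and ends in a tuple $(T_\ell)_{\ell\in L}$ with $\bigcup_{\ell\in s}T_\ell=s$
and $q\in\bigcap_{\ell\in s}T_\ell$.
\end{proof}

Purity cannot be dropped. A randomized strategy can use a disruptive action
with probabilities that tend to $0$ but have an infinite sum.

\begin{example}\label{ex:random}
Let $L=\{q,r,t\}$ and $\Sigma=\{a,b\}$, with $\mu_0(q)=\mu_0(r)=1/2$. Action
$a$ fixes $q$ and $r$, and sends $t$ to $q$. From every state, action $b$ leads
to $q$ with probability $1/2$. Otherwise it stays in $r$ if the state is $r$,
and leads to $t$ if the state is $q$ or $t$.

No word over $\Sigma$ is strongly synchronizing. Indeed, the norm is $1/2$
after each $b$, and if $b$ occurs finitely often then $X_n(r)$ is eventually a
constant in $(0,1/2]$. So there is no strong cycle over $\Sigma$. Now play $b$
with probability $1/(n+1)$ at step $n$, and $a$ otherwise. This strategy is
blind, and
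\[
X_{n+1}(t)\le\frac1{n+1},\qquad
X_{n+1}(r)=\Bigl(1-\frac1{2(n+1)}\Bigr)X_n(r).
\]
Both sequences tend to $0$, so $X_n(q)\to1$. Hence Theorem~3 of~\cite{DMS11} is
false for blind strategies as defined there.
\end{example}

The same device gives undecidability. A \emph{probabilistic automaton}
$\mathcal A$ is an MDP with states $Q$, actions $\Lambda$, a single initial
state $q_0$ and a set $F\subseteq Q$. For $v\in\Lambda^*$, let $\acc(v)$ be the
probability of being in $F$ after playing $v$, and let
$\val(\mathcal A)=\sup_v\acc(v)$. Gimbert and Oualhadj~\cite{GO10} proved that
it is undecidable, for automata with rational probabilities, whether
$\val(\mathcal A)=1$. The reduction below adapts that of~\cite{Erratum}, from
which we take the reset action and the duplication of states. The new step is
to reset with probability $1/k$ in the $k$th block.

\begin{theorem}\label{thm:undec}
It is undecidable whether an MDP has a \textbf{strongly synchronizing} blind
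strategy, when randomization is allowed. It is undecidable whether an MDP has a
\textbf{weakly synchronizing} blind strategy, whether or not randomization is
allowed.
\end{theorem}

\begin{proof}
Given $\mathcal A$, let $M$ have the states
$\{\top\}\cup\bigl((Q\cup\{\bot\})\times\{0,1\}\bigr)$ and the actions
$\Lambda\cup\{\reset,\test\}$. Let $\mu_0$ be uniform on $\{q_0\}\times\{0,1\}$.
The action $\reset$ leads from every state to the distribution $\mu_0$. All
other actions fix $\top$, $(\bot,0)$ and $(\bot,1)$. On a state $(q,j)$ with
$q\in Q$, a letter of $\Lambda$ acts as in $\mathcal A$ and preserves $j$, while
$\test$ leads to $\top$ if $q\in F$ and to $(\bot,j)$ otherwise. We show that
each of the three kinds of strategy in the statement exists if and only if
$\val(\mathcal A)=1$.

\emph{Sufficient condition.} Choose words $v_k$ with $\acc(v_k)\to1$, and
numbers $\varepsilon_k\in[0,1]$ with $\varepsilon_1=1$. Play in blocks
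$k=1,2,\dots$ Block $k$ starts with $\reset$ with probability $\varepsilon_k$
and with $\test$ otherwise, and it continues with $v_k$ and then $\test$. The
block lengths are fixed, so this strategy is blind. After each block, all the
mass is in $\top$ and the copies of $\bot$, where only $\reset$ can move it.
So the probability $y_k$ of $\top$ after $k$ blocks satisfies
\[
y_0=0,\qquad y_k=(1-\varepsilon_k)\,y_{k-1}+\varepsilon_k\,\acc(v_k),
\]
and throughout block $k$ the probability of $\top$ is at least
$(1-\varepsilon_k)y_{k-1}$. With $\varepsilon_k=1$, the strategy is pure and
$y_k\to1$, so it is weakly synchronizing. With $\varepsilon_k=1/k$, the number
$y_k$ is the mean of $\acc(v_1),\dots,\acc(v_k)$. Then
$(1-\varepsilon_k)y_{k-1}\to1$, so the strategy is strongly synchronizing.

\emph{Necessary condition.} Play any finite word, and consider its suffix
after the last $\reset$ (the whole word if there is none). If this suffix
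contains no $\test$, then $\top$ has probability $0$. Otherwise $\top$ has
probability $\acc(v)$, where $v$ is the part of the suffix before its first
$\test$. By symmetry in $j$, every other state has probability at most $1/2$.
A blind strategy draws its actions independently of the states, so its
distribution $X_n$ is an average of the distributions reached by words of
length $n$. Hence $\norm{X_n}\le\max\{1/2,\val(\mathcal A)\}$ for all $n$, and
even weak synchronization forces $\val(\mathcal A)=1$.
\end{proof}

Collecting these results gives the corrected form of
\cite[Theorem~5]{DMS11}.

\begin{theorem}
For finite MDPs with rational probabilities, the existence of a synchronizing
strategy is
\begin{itemize}
\item decidable for perfect-information strategies, with the strong or the
weak objective, and for pure blind strategies with the strong objective;
\item undecidable for randomized blind strategies with either objective, and
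for pure blind strategies with the weak objective.
\end{itemize}
\end{theorem}

With perfect information, both objectives come down to computing regions
$W(B)$ in products with a counter, and randomization does not help. For a
blind controller, randomization can be necessary for strong synchronization,
and allowing it turns a decidable problem into an undecidable one.

\end{document}
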